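# The Exact Convergence Exponent of Data Augmentation for Jump Markov Linear Systems with Stable Switching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data augmentation (DA) estimates the state of a jump Markov linear system by drawing the continuous states and the modes in turn. Doucet, Logothetis, and Krishnamurthy proved that it converges geometrically for each record of $T$ observations, but their rate can be exponentially close to one.**

**We determine the true dependence on $T$ for observations generated by the model. We assume nondegenerate noise, a bounded input, an irreducible aperiodic mode chain, and a condition called stable switching. This condition holds for systems that are exponentially stable under arbitrary switching, and for all systems whose state and observation matrices do not depend on the mode. The relaxation time and the worst-start mixing time of DA are then both $T^{\alpha+o(1)}$ in probability. The exponent $\alpha$ is finite and equals the highest energy barrier that a noise burst of unit energy can create.**

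**For a scalar outlier model with variance ratio $\kappa$, the exponent is $(\kappa-1)^2/(4\kappa)$, so every nonnegative value occurs. Polynomial convergence can fail if the mode chain is periodic, or if the system is only mean-square stable.**

## I. Introduction

Consider the jump Markov linear system

$$x_t=A(r_t)x_{t-1}+B(r_t)v_t+F(r_t)u_t,\tag{1}$$

$$y_t=C(r_t)x_t+D(r_t)w_t+G(r_t)u_t,\tag{2}$$

where

| | |
|---|---|
| $r_t$ | hidden mode, a Markov chain on $S=\{1,\dots,s\}$; |
| $x_t$ | hidden continuous state; |
| $v_t,w_t$ | standard Gaussian white noises; |
| $u_t$ | known input; |
| $y_t$ | observation. |

Write $\boldsymbol r=(r_1,\dots,r_T)$, $\boldsymbol x=(x_0,\dots,x_T)$, and $\boldsymbol y=(y_1,\dots,y_T)$. The posterior law $\pi$ of $(\boldsymbol r,\boldsymbol x)$ is a mixture with up to $s^T$ components. The DA algorithm [2]–[4] samples it by alternating between $\pi(\boldsymbol x|\boldsymbol r)$ and $\pi(\boldsymbol r|\boldsymbol x)$. One iteration costs $O(T)$ operations, so the main question is how many iterations are needed.

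Doucet, Logothetis, and Krishnamurthy [1, Th. 3.1] bounded the $L^1$ error after $k$ iterations by

$$2\rho^{k-2},\qquad \rho=1-\sum_{\boldsymbol r'}\min_{\boldsymbol r}K(\boldsymbol r,\boldsymbol r'),\tag{3}$$

where $K$ is the transition matrix of the sampled mode sequences. They pointed out that $\rho$ is unknown. It can also be very pessimistic: in the example of Section IV-B, (3) calls for exponentially many iterations in $T$.

Later work has treated related questions. Gerlach, Carter, and Kohn [5] proposed integrating out $\boldsymbol x$ to avoid slow convergence. Papaspiliopoulos and Roberts [6] classified the qualitative stability of Gibbs samplers for hierarchical models. Singh, Lindsten, and Moulines [7] obtained rates independent of $T$ for samplers that update blocks of time, under two-sided density bounds that (1), (2) do not satisfy. We know of no earlier determination of the growth exponent of DA for (1), (2).

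Our result combines two known mechanisms. Energy barriers govern relaxation at low temperature, as shown by Hajek [8] and Holley and Stroock [9]. Rare regions slow down disordered systems, as in the Ising chain studied by Spohn and Zhizhina [10]. Here the rare regions are noise bursts of size $\sqrt{\ln T}$. Near such a burst, the posterior behaves like a finite system at temperature $1/\ln T$.

*Main Results:* The paper is arranged as follows.

- Section II states the assumptions and defines the convergence times.
- Section III defines $\alpha$ by a variational formula. Theorem 3.1 shows that, under these assumptions and for data from the model, the best possible rate in (3) is $1-T^{-\alpha+o(1)}$. Moreover, $T^{\alpha+o(1)}$ iterations are necessary and sufficient from the worst start.
- Section IV bounds or evaluates $\alpha$ in examples. It also shows that neither aperiodicity nor stable switching can simply be dropped.

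## II. Problem Formulation

### A. Signal Model

Let $p_{ij}$ be the transition probabilities of the modes. Their initial law is arbitrary, and $p(\boldsymbol r)$ denotes the prior probability of $\boldsymbol r$. A finite or infinite sequence of modes is *allowed* if each of its transitions has positive probability. The mode chain, the two noises, and $x_0\sim\mathcal N(\hat x_0,P_0)$ are independent. Put $Q(i)=B(i)B(i)^\top$ and $R(i)=D(i)D(i)^\top$. The model is known and does not change with $T$.

*Assumption 2.1:* We have $s\ge2$, and $[p_{ij}]$ is irreducible and aperiodic. The matrices $P_0$, $Q(i)$, and $R(i)$ are positive definite, and $\sup_t|u_t|<\infty$.

Fix $m\ge1$ such that the $(m+1)$th power of $[p_{ij}]$ is positive. Any two modes can then be joined by an allowed word with any prescribed number, at least $m$, of intermediate letters.

For a word $\omega=(i_1,\dots,i_n)\in S^n$, let $A_\omega=A(i_n)\cdots A(i_1)$. The empty word gives the identity.

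*Assumption 2.2—Stable Switching:* There are $c_0<\infty$ and $\lambda_0\in(0,1)$ such that, for all $i,j\in S$, $n\ge0$, and $\omega\in S^n$,

$$\|(A(i)-A(j))A_\omega\|+\|(C(i)-C(j))A_\omega\|\le c_0\lambda_0^n.$$

*Remark 2.1:* Assumption 2.2 holds if the joint spectral radius of the $A(i)$ is less than one. It also holds whenever $A$ and $C$ do not depend on the mode, even if $A$ is unstable. No observability is required.

*Notation:* Intervals consist of integers. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell^2$ or operator norm. The letter $c$ denotes a large constant that depends only on the model and may change from line to line. For $\varphi\ge0$, $\operatorname{Ent}\varphi=\mathbb E[\varphi\ln(\varphi/\mathbb E\varphi)]$, and $\operatorname{Ent}(\varphi|Y)$ is the same quantity under the conditional law given $Y$.

Define the residuals $e_0=P_0^{-1/2}(x_0-\hat x_0)$ and

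$$e_t(i,\boldsymbol x)=\begin{pmatrix}Q(i)^{-1/2}\big(x_t-A(i)x_{t-1}-F(i)u_t\big)\\ R(i)^{-1/2}\big(y_t-C(i)x_t-G(i)u_t\big)\end{pmatrix}.$$

With the energy $E(\boldsymbol r,\boldsymbol x)=\frac12|e_0|^2+\frac12\sum_{t=1}^T|e_t(r_t,\boldsymbol x)|^2$, the posterior is

$$\pi(\boldsymbol r,\boldsymbol x)\propto p(\boldsymbol r)\,e^{-E(\boldsymbol r,\boldsymbol x)}\prod_{t=1}^T\big(\det Q(r_t)\det R(r_t)\big)^{-1/2}.\tag{4}$$

### B. Convergence Objectives

Iteration $k$ of DA draws $\boldsymbol x^{(k)}\sim\pi(\cdot|\boldsymbol r^{(k-1)})$ and then $\boldsymbol r^{(k)}\sim\pi(\cdot|\boldsymbol x^{(k)})$. Let $\Delta_k$ be the $L^1$ distance from the law of $(\boldsymbol r^{(k)},\boldsymbol x^{(k)})$ to $\pi$, maximized over initial laws. This is the quantity bounded in (3). We study:

1) the mixing time $k_T=\min\{k\ge1:\Delta_k\le1/2\}$;
2) the relaxation time $1/(1-\rho_T)$, where $\rho_T$ is the second largest eigenvalue of $K$.

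On the support of $\pi(\boldsymbol r)$, the matrix $K$ is reversible and positive semidefinite [11], and

$$1-\rho_T=\min_\varphi\frac{\mathbb E\operatorname{Var}(\varphi(\boldsymbol r)|\boldsymbol x)}{\operatorname{Var}\varphi(\boldsymbol r)},\tag{5}$$

with moments taken under $\pi$. The spectral decomposition gives $\rho_T^k\le\Delta_k\le\mathrm{const}(\boldsymbol y)\,\rho_T^{k-2}$. Thus $\rho_T$ is the best rate that a bound like (3) can have.

## III. Convergence of Data Augmentation

### A. The Barrier Exponent

A *burst* consists of an allowed sequence $\tilde{\boldsymbol r}\in S^{\mathbb Z}$ and a finitely supported noise sequence $\eta=(v_t,w_t)_{t\in\mathbb Z}$. Drive (1), (2) by the burst, starting from rest and with $u\equiv0$. Use the resulting output to define

$$E(\boldsymbol r,\boldsymbol x)=\tfrac12\sum_{t\in\mathbb Z}|e_t(r_t,\boldsymbol x)|^2.$$

Here $\boldsymbol r\in S^{\mathbb Z}$ is any allowed sequence, and $\boldsymbol x$ is any sequence that vanishes for all sufficiently negative $t$. Set

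$$\begin{aligned}
U(\boldsymbol r)&=\inf_{\boldsymbol x}E(\boldsymbol r,\boldsymbol x),\\
W(\boldsymbol r,\boldsymbol r')&=\inf_{\boldsymbol x}\max\{E(\boldsymbol r,\boldsymbol x),E(\boldsymbol r',\boldsymbol x)\},\\
\Phi(\boldsymbol r,\boldsymbol r')&=\inf_{\boldsymbol r=\boldsymbol r^0,\dots,\boldsymbol r^k=\boldsymbol r'}\ \max_{1\le j\le k}W(\boldsymbol r^{j-1},\boldsymbol r^j),\\
H&=\sup_{\boldsymbol r,\boldsymbol r'}\big[\Phi(\boldsymbol r,\boldsymbol r')-\max\{U(\boldsymbol r),U(\boldsymbol r')\}\big].
\end{aligned}\tag{6}$$

The paths in the third line consist of allowed sequences and have any finite length $k\ge1$.

The sublevel sets of each $E(\boldsymbol r,\cdot)$ are ellipsoids, and $\Phi$ is the level at which two of them become linked by a chain of intersecting ellipsoids. We call $H=H(\tilde{\boldsymbol r},\eta)$ the *barrier* of the burst. It is the critical depth of [9] for this landscape. It is nonnegative, invariant under time shifts, and homogeneous of degree two in $\eta$. Define

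$$\alpha=\sup\big\{H(\tilde{\boldsymbol r},\eta):\ \tfrac12\|\eta\|^2=1\big\}.\tag{7}$$

### B. Convergence of the Algorithm

The main result is proved in Appendix II-D.

*Theorem 3.1—Exact Convergence Exponent:* Let Assumptions 2.1 and 2.2 hold, and let $\boldsymbol y$ be generated by (1), (2). Then $0\le\alpha<\infty$ and, as $T\to\infty$,

$$\frac{-\ln(1-\rho_T)}{\ln T}\to\alpha,\qquad\frac{\ln k_T}{\ln T}\to\alpha\qquad\text{in probability.}\tag{8}$$

Moreover, for every $\varepsilon>0$, with probability tending to one,

$$\Delta_k\le T\exp\{-(k-2)\,T^{-\alpha-\varepsilon}\}\qquad\text{for all }k\ge2.\tag{9}$$

*Remark 3.1:* The total cost of burn-in is therefore $T^{1+\alpha+o(1)}$. The exponent does not depend on $F$, $G$, the input, or the initial laws. It depends on $[p_{ij}]$ only through the positions of its zeros.

*Remark 3.2:* The theorem also controls the central limit theorem in [1, Cor. 3.1]. Over functions of $\boldsymbol r$, the largest ratio of the asymptotic variance of an ergodic average to the posterior variance is $(1+\rho_T)/(1-\rho_T)=T^{\alpha+o(1)}$.

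### C. Three Lemmas

The first lemma removes any need for observability. Let $J(\boldsymbol r)$ be the Hessian of $E(\boldsymbol r,\cdot)$.

*Lemma 3.1:* There is an invertible linear change of $\boldsymbol x$, independent of $\boldsymbol r$, that preserves the form (1), (2), the residuals, $K$, $\Delta_k$, and the barrier of every burst, and after which

$$c^{-1}I\preceq J(\boldsymbol r)\preceq cI\qquad\text{for all }T\text{ and all }\boldsymbol r\in S^T.\tag{10}$$

The same bounds hold for the quadratic part of the energy of a burst.

*Proof:* See Appendix II-A.

We use these coordinates from now on. Let $(\boldsymbol r^\circ,\boldsymbol x^\circ)$ be the sequences that generated the data. Put $\xi_t=(v_t,w_t)$ and $\xi_0=P_0^{-1/2}(x_0^\circ-\hat x_0)$. With $\boldsymbol z=\boldsymbol x-\boldsymbol x^\circ$,

$$e_t(i,\boldsymbol x)=d_t(i)+\mathcal L_i(z_{t-1},z_t),\qquad d_t(i)=e_t(i,\boldsymbol x^\circ),$$

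where the $\mathcal L_i$ are fixed linear maps. Write $|d_t|=\max_i|d_t(i)|$ and $d_0=\xi_0$.

In the original coordinates, and with $j=r_t^\circ$, the two components of $d_t(i)$ before normalization are

$$\begin{gathered}(A(j)-A(i))x_{t-1}^\circ+B(j)v_t+(F(j)-F(i))u_t,\\ (C(j)-C(i))x_t^\circ+D(j)w_t+(G(j)-G(i))u_t.\end{gathered}$$

Expanding $\boldsymbol x^\circ$ by (1) and applying Assumption 2.2 gives

$$d_t=\bar d_t+\sum_{l\le t}\Theta_{tl}\xi_l,\qquad|\bar d_t|\le c,\qquad\|\Theta_{tl}\|\le c\lambda_0^{t-l}.\tag{11}$$

For $l\ge1$, the matrix $\Theta_{tl}$ depends only on $r_l^\circ,\dots,r_t^\circ$. For a burst, (11) holds with $\bar d=0$ and $\xi=\eta$.

Let $\lambda\in[\lambda_0,1)$ be the model constant fixed in Appendix I. We measure the local size of the data by

$$g_t=1+\sum_l\lambda^{|t-l|}|d_l|.$$

A *local law* on $(\tau,\tau']$ is obtained from $\pi$ by conditioning on the modes outside this interval, and on values $z_l=\zeta_l$ for $l$ in a possibly empty set $\mathcal P$ disjoint from $[\tau,\tau']$. We call these values *pins*, and require their *load* $\sum_{l\in\mathcal P}\lambda^{\operatorname{dist}(l,[\tau,\tau'])}|\zeta_l|$ to be at most one. A local law has *relaxation time at most $\Gamma$* if, under that law,

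$$\operatorname{Var}\varphi\le\Gamma\,\mathbb E\operatorname{Var}(\varphi|\boldsymbol z)\qquad\text{for all }\varphi=\varphi(\boldsymbol r).$$

The second lemma passes from short intervals to the whole record. Its loss is exponential only in the size of the data at the cut points, which we are free to choose.

*Lemma 3.2:* Cut $(0,T]$ into consecutive *cells* of lengths between $m+1$ and $L$. Suppose that $g_\tau^2\le b$ at every endpoint $\tau$ of a cell, and that $g_t\le M$ for all $t$. Suppose also that, for every cell $(\tau,\tau']$, all local laws on $(\tau,\tau']$ and, if $\tau'<T$, on $(\tau,\tau'+m]$ have relaxation time at most $\Gamma\ge1$. Then $K$ contracts relative entropy with respect to $\pi(\boldsymbol r)$ by a factor $1-\delta$, where

$$\delta^{-1}\le(2e^bLM)^c\,\Gamma.$$

*Proof:* See Appendix II-B.

The third lemma analyzes one cell. Put $\beta=\ln T$ and fix an integer $n>m$. We use the following terms.

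- A time $\tau$ is *quiet* if $\sum_{t\in[0,T],\,|t-\tau|\le3n}|\xi_t|^2\le4\beta/n$.
- $\mathcal G$ is the event that $0$ and $T$ are quiet and that $\sum|\xi_t|^2\le2(1+1/n)\beta$ over every $28n^2$ consecutive times in $[0,T]$.
- An interval $\Lambda=(\tau,\tau']$ is *regular* if $\tau,\tau'$ are quiet and $7n\le\tau'-\tau\le28n^2$.
- A burst $(\tilde{\boldsymbol r},\eta)$ *fits* $\Lambda$ if $\tilde{\boldsymbol r}=\boldsymbol r^\circ$ on $\Lambda$, $\eta$ is supported in $(\tau+3n,\tau'-3n]$, and $\|\eta-\xi\mathbf 1_\Lambda\|^2\le8\beta/n$.

*Lemma 3.3:* The following holds on $\mathcal G$ for $T\ge T_0(n)$, with $c$ independent of $n$. If a burst with barrier $H$ fits a regular interval $(\tau,\tau']$, then:

a) every local law on $(\tau,\tau']$, or on $(\tau,\tau'+m]\subset(0,T]$, has relaxation time at most $\exp(H+c\beta/\sqrt n)$;

b) $1-\rho_T\le\exp(-H+c\beta/\sqrt n)$.

*Proof:* See Appendix II-C.

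## IV. Applications and Examples

### A. Switching Noise Levels and Inputs

*Corollary 4.1:* Let Assumption 2.1 hold, and let $A$ and $C$ be independent of the mode.

a) If $Q(i)\preceq\kappa Q(j)$ and $R(i)\preceq\kappa R(j)$ for all $i,j$, then $\alpha\le\kappa-1$.

b) If $p_{11}>0$, $Q(i)\preceq Q(1)$, and $R(i)\preceq R(1)$ for all $i$, then $\alpha=0$.

*Proof:* In case a), $E(\boldsymbol r,\cdot)\le\kappa E(\boldsymbol r',\cdot)$ for all $\boldsymbol r,\boldsymbol r'$. Hence $W\le\kappa\inf U$ and $H\le(\kappa-1)\inf U$. Evaluating the energy at the burst's own modes and states gives $\inf U\le\frac12\|\eta\|^2$.

In case b), the constant sequence $\boldsymbol 1$ has the smallest energy at every $\boldsymbol x$. Thus $W(\boldsymbol r,\boldsymbol 1)=U(\boldsymbol r)$, and the path $\boldsymbol r,\boldsymbol 1,\boldsymbol r'$ gives $H=0$. ∎

The two applications in [1, Sec. VI] are second-order autoregressions with singular $Q(i)$. For even $T$, grouping the time steps in pairs makes $Q$ positive definite and leaves $K$ unchanged. With $P_0\succ0$, case b) then applies to both.

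### B. Two Competing Kinds of Outlier

Take a scalar system with $A=0$, $C=1$, and no input. Let the two modes be independent over time and equally likely, with

$$(Q(1),R(1))=(\kappa,1),\qquad(Q(2),R(2))=(1,\kappa),\qquad\kappa\ge1.$$

A large observation can then be attributed to either noise.

*Proposition 4.1:* For this system, $\alpha=(\kappa-1)^2/(4\kappa)$.

*Proof:* Every $\boldsymbol r$ has $U(\boldsymbol r)=U_0=\sum_ty_t^2/(2+2\kappa)$. Suppose that $\boldsymbol r$ and $\boldsymbol r'$ differ at time $t$. The average of their energy terms at $t$ is

$$\tfrac14(1+\kappa^{-1})\big(x_t^2+(y_t-x_t)^2\big)\ge\tfrac18(1+\kappa^{-1})y_t^2.$$

Therefore

$$W(\boldsymbol r,\boldsymbol r')\ge U_0+\vartheta y_t^2,\qquad\vartheta=\frac{(\kappa-1)^2}{8\kappa(1+\kappa)}.$$

Equality holds, with $x_t=y_t/2$, if they differ at no other time in the support of $\boldsymbol y$. Changing these finitely many times one by one gives $H=\vartheta\max_ty_t^2$. The largest possible $y_t^2$ when $\frac12\|\eta\|^2=1$ is $2(1+\kappa)$. ∎

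We compare this with (3). Here $K$ is a product of $T$ symmetric two-state kernels. Let $f_1,f_2$ be the two conditional densities of $x_t$. The column minima of the $t$th kernel sum to

$$2\int\frac{f_1f_2}{f_1+f_2}\le\int\sqrt{f_1f_2}=e^{-\vartheta y_t^2}.\tag{12}$$

The rate in (3) thus satisfies $1-\rho\le e^{-\vartheta\sum y_t^2}=e^{-(\alpha/2+o(1))T}$ almost surely. For $\kappa>1$, (3) asks for exponentially many iterations, whereas the true number is $T^{\alpha+o(1)}$.

### C. Failure of Polynomial Convergence

*Periodic modes:* In Section IV-B, take $\kappa>1$, a uniform initial mode, and $p_{12}=p_{21}=1$. Only two mode sequences remain, and they have equal posterior probability. Applying (12) to the whole vector $\boldsymbol x$ gives $1-\rho_T\le e^{-\vartheta\sum y_t^2}$. The relaxation time is exponential in $T$.

*Mean-square stability:* Let $x_t=a_tx_{t-1}+v_t$ and $y_t=\chi_tx_t+w_t$, with $x_0\sim\mathcal N(0,1)$. The variables $a_t\in\{0,2\}$ and $\chi_t\in\{\pm1\}$ are all independent, with $\Pr(a_t=2)=1/8$ and $\Pr(\chi_t=1)=1/2$. Assumption 2.1 holds, and $\mathbb Ea_t^2=1/2$. Nevertheless, with probability tending to one,

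$$1-\rho_T\le2\exp(-T^{2/5}/4).\tag{13}$$

To prove this, note that two events have probability tending to one.

1) Some $t$ has $|y_t|\ge2T^{1/5}$. Indeed, with probability tending to one there is a run of $\lfloor(\ln T)/3\rfloor$ values $a_l=2$. Given the modes, the observation at the end of the first such run is Gaussian with standard deviation at least $T^{0.23}/4$.
2) The posterior probability of $\max_l|y_l-\chi_lx_l|>T^{1/5}$ is at most $e^{-T^{2/5}/4}$. This follows from Markov's inequality, because its expectation is at most $2Te^{-T^{2/5}/2}$.

Use $\varphi=\chi_t$ in (5), with $t$ as in 1). The symmetry $(\chi,\boldsymbol x)\mapsto(-\chi,-\boldsymbol x)$ gives $\operatorname{Var}\varphi=1$. Also $\operatorname{Var}(\varphi|\boldsymbol x)=\cosh^{-2}(x_ty_t)$, and $|x_ty_t|\ge2T^{2/5}$ outside the exceptional set in 2). This proves (13).

## V. Conclusion

Under Assumptions 2.1 and 2.2, and for data generated by the model, DA needs $T^{\alpha+o(1)}$ iterations from the worst start. The exponent is set by the worst short noise burst in the record. Unlike (3), the result is asymptotic and concerns typical data. We have not determined the factor $T^{o(1)}$, nor given a general procedure for evaluating (7).

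## Appendix I: Gaussian Estimates

Fix arbitrary pins $z_l=\zeta_l$, $l\in\mathcal P$. Let $\bar E$ be any convex combination of the energies $E(\boldsymbol r,\cdot)$, $\boldsymbol r\in S^T$. Under the density proportional to $e^{-\bar E}$, the unpinned variables are Gaussian with a block tridiagonal precision matrix $J$. By (10), $c_1^{-1}I\preceq J\preceq c_1I$ for a model constant $c_1$.

We use the standard argument for decay of the inverse of a band matrix [12]. In the series $J^{-1}=c_1^{-1}\sum_k(I-J/c_1)^k$, the $k$th power has block bandwidth $k$ and norm at most $(1-c_1^{-2})^k$. Fix $\lambda\in[\lambda_0,1)$ with $\lambda^2\ge1-c_1^{-2}$, and put

$$\hat g_t=g_t+\sum_{l\in\mathcal P}\lambda^{|t-l|}|\zeta_l|.$$

The linear coefficient of $z_l$ in $\bar E$ is at most $c(|d_l|+|d_{l+1}|+|\zeta_{l-1}|+|\zeta_{l+1}|)$, where absent terms are zero. Hence

$$\|\operatorname{Cov}(z_t,z_l)\|\le c\lambda^{2|t-l|},\qquad|\mathbb Ez_t|\le c\hat g_t.\tag{14}$$

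Given the pins, the posterior of $\boldsymbol r$ is proportional to $p(\boldsymbol r)e^{\Psi(\boldsymbol r)}$, where

$$\Psi(\boldsymbol r)=\ln\int e^{-E}\,d\boldsymbol z_{\mathcal P^c}-\tfrac12\sum_t\ln\big(\det Q(r_t)\det R(r_t)\big)$$

is defined on all of $S^T$. The following estimates hold.

- **(G1)** Changing $r_t$ changes $\Psi$ by at most $c\hat g_t^2$.
- **(G2)** For $t\ne l$, a mixed second difference of $\Psi$ in $r_t$ and $r_l$ is at most $c\lambda^{2|t-l|}\hat g_t\hat g_l$ in absolute value.
- **(G3)** Changing $r_t$ changes the conditional mean and covariance of $z_l$ by at most $c\lambda^{2|t-l|}\hat g_t$.

To prove them, interpolate linearly between the two energy terms at $t$, and likewise at $l$. The first derivative of the log integral is minus the mean of a difference of energy terms. The mixed derivative is the covariance of two such differences. The derivative of $\mathbb Ez_l$ is minus the covariance of $z_l$ with one such difference. For jointly Gaussian $X,Y$ with cross-covariance $\Sigma$,

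$$\operatorname{Cov}(\tfrac12|X|^2,Y)=(\mathbb EX)^\top\Sigma,\qquad
\operatorname{Cov}(\tfrac12|X|^2,\tfrac12|Y|^2)=(\mathbb EX)^\top\Sigma\,\mathbb EY+\tfrac12\operatorname{tr}\Sigma\Sigma^\top.$$

Finally, the derivative of $J^{-1}$ is $-J^{-1}\dot JJ^{-1}$, where $\dot J$ is bounded and supported on times $t-1,t$. Now (14) gives (G1)–(G3).

Telescoping (G2) and using $\hat g_t\le\lambda^{-|t-\tau|}\hat g_\tau$ gives one more estimate.

- **(G4)** The mixed difference of $\Psi$ between any change at times $\le\tau$ and any change at times $>\tau$ is at most $c\hat g_\tau^2\sum_{t\le\tau<l}\lambda^{l-t}\le c\hat g_\tau^2$ in absolute value.

## Appendix II: Proofs of the Lemmas and the Theorem

### A. Proof of Lemma 3.1

*Step 1: Change of coordinates.* Let $\mathcal V$ be the common kernel of all matrices $C(i)A_\omega$ and $(A(i)-A(j))A_\omega$. It is invariant under every $A(i)$, the $A(i)$ agree on it, and the $C(i)$ vanish on it. Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and set

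$$x_0^\flat=x_0,\qquad x_t^\flat=x_t-A(1)\Pi x_{t-1},\qquad A^\flat(i)=A(i)(I-\Pi).$$

Since $x_t^\flat-x_t\in\mathcal V$,

$$x_t^\flat-A^\flat(i)x_{t-1}^\flat=x_t-A(i)x_{t-1},\qquad C(i)x_t^\flat=C(i)x_t.$$

The map is triangular with unit diagonal. The same formula for $x_t^\flat$ defines a bijection on sequences that vanish in the far past. This proves the invariance claims.

*Step 2: The new system is detectable.* Call $(z_t)$ a *null trajectory* if $z_t=A^\flat(r_t)z_{t-1}$ and $C(r_t)z_t=0$ for $t\ge1$, for some modes $r_t\in S$. We show that every infinite null trajectory tends to zero.

Let $x_0=z_0$ and $x_t=A(r_t)x_{t-1}$. Then $x_t-z_t\in\mathcal V$, so $C(r_t)x_t=0$. By Assumption 2.2, both $(A(i)-A(j))A_\omega x_t$ and $(C(i)-C(j))A_\omega x_t$ tend to zero for each fixed $\omega$. In particular $C(i)x_t\to0$.

Induction on the length $|\omega|$ gives $A_\omega x_t-x_{t+|\omega|}\to0$, and therefore $C(i)A_\omega x_t\to0$. Finitely many of the matrices defining $\mathcal V$ already have $\mathcal V$ as their common kernel. Hence $(I-\Pi)x_t\to0$, and $z_{t+1}=A(r_{t+1})(I-\Pi)x_t\to0$.

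*Step 3: Uniform bounds.* There is $n_0$ such that every null trajectory halves its norm within $n_0$ steps. Otherwise, a diagonal subsequence would produce an infinite null trajectory with $|z_0|=1$ and $|z_t|\ge1/2$ throughout. Iterating, we find $n_1$ such that $|z_{n_1}|\le|z_0|/2$ for all null trajectories of length $n_1$.

Now take arbitrary $\boldsymbol z$ and $\boldsymbol r$, and put $\varrho_t=|\mathcal L_{r_t}(z_{t-1},z_t)|$ in the new coordinates. There are finitely many words of length $n_1$. So each segment $(z_{t-n_1},\dots,z_t)$ lies within $c\sum_{t-n_1<l\le t}\varrho_l$ of a null trajectory, and

$$|z_t|\le\tfrac12|z_{t-n_1}|+c\sum_{t-n_1<l\le t}\varrho_l.$$

For $t<n_1$ we have $|z_t|\le c(|z_0|+\sum_{l\le t}\varrho_l)$. Taking $\ell^2$ norms gives $\|\boldsymbol z\|\le c(|z_0|+\|\varrho\|)$, which is the lower bound in (10). The upper bound is immediate. For a burst, start at a time before which $\boldsymbol z$ vanishes and let $T\to\infty$. ∎

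### B. Proof of Lemma 3.2

The proof combines left-to-right canonical paths, as in [13], with recursive bisection of entropy, as in [14], [15].

A *block* with $N$ cells is a local law $\mu$ on a union of $N$ consecutive cells whose load is at most $1/N$. On this interval, including its endpoints, $\hat g_t\le2g_t$. Let $\delta(\mu)$ be the largest $\delta\le1$ such that

$$\mathbb E\operatorname{Ent}(\varphi|\boldsymbol z)\ge\delta\operatorname{Ent}\varphi\qquad\text{for all }\varphi=\varphi(\boldsymbol r)\ge0.\tag{15}$$

By the chain rule, (15) says that drawing $\boldsymbol z$ given $\boldsymbol r$ contracts relative entropy by $1-\delta$. Drawing $\boldsymbol r$ given $\boldsymbol z$ cannot increase it. Since $\pi$ is a block, it suffices to bound $\delta(\mu)$ for all blocks.

We use three standard facts.

**(E1)** On a finite space whose smallest atom is $\mu_*$,

$$\operatorname{Var}\sqrt\varphi\le\operatorname{Ent}\varphi\le(2+\ln\mu_*^{-1})\operatorname{Var}\sqrt\varphi.$$

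For $\mathbb E\varphi=1$, the first inequality follows from $\operatorname{Ent}\varphi\ge-2\ln\mathbb E\sqrt\varphi$. The second follows from [16, Th. A.1], which gives the smaller constant $\ln(\mu_*^{-1}-1)/(1-2\mu_*)$.

**(E2)** If one measure dominates $a$ times another, then its value of $\mathbb E\operatorname{Ent}(\varphi|Y)$ is at least $a$ times as large. This is the Holley–Stroock argument [17]: the quantity equals $\inf_{h>0}\mathbb E[\varphi\ln(\varphi/h(Y))-\varphi+h(Y)]$, and the integrand is nonnegative.

**(E3)** If two independent pairs $(\boldsymbol r^1,\boldsymbol z^1)$ and $(\boldsymbol r^2,\boldsymbol z^2)$ satisfy (15), then so does their product, with the same $\delta$. Indeed, writing $\mathrm{KL}$ for relative entropy after a change of the law of the modes, the chain rule and convexity give

$$\mathrm{KL}(\boldsymbol z^1,\boldsymbol z^2)\le\mathrm{KL}(\boldsymbol z^1)+\mathrm{KL}(\boldsymbol z^2|\boldsymbol r^1)\le(1-\delta)\,\mathrm{KL}(\boldsymbol r^1,\boldsymbol r^2).$$

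*Step 1: Factorization across a cut.* Write $\asymp$ for equality within a factor $e^{cb}$. Let $\tau$ be a cell endpoint interior to the block. Split the free modes into a past $a^-=\boldsymbol r_{\le\tau}$, a middle word of length $m$, and a future $a^+=\boldsymbol r_{>\tau+m}$.

Any possible past can be joined to any possible future. By (G1), every allowed middle word $\omega$ satisfies $\mu(a^-,\omega,a^+)\asymp\mu(a^-,a^+)$. By (G1), (G4), and the Markov form of the prior,

$$\mu(a^-,a^+)\,\mu(\tilde a^-,\tilde a^+)\asymp\mu(a^-,\tilde a^+)\,\mu(\tilde a^-,a^+).$$

Summing over $\tilde a^-$ and $\tilde a^+$ yields

$$\mu(a^-,\omega,a^+)\asymp\mu(a^-,a^+)\asymp\mu(a^-)\mu(a^+).\tag{16}$$

*Step 2: A bound polynomial in $N$.* Let $\tau_0<\dots<\tau_N$ be the cell endpoints of the block. Given $\boldsymbol r,\boldsymbol r'$ in the support of $\mu$, put $\boldsymbol h_0=\boldsymbol r$ and $\boldsymbol h_N=\boldsymbol r'$. For $0<j<N$, form $\boldsymbol h_j$ by joining $a_j^-=\boldsymbol r'_{\le\tau_j}$ to $a_j^+=\boldsymbol r_{>\tau_j+m}$ with a fixed choice of middle word. Set $a_0^+=\boldsymbol r$ and $a_N^-=\boldsymbol r'$, and let $a_0^-$ and $a_N^+$ be empty.

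The sequences $\boldsymbol h_{j-1}$ and $\boldsymbol h_j$ agree outside $I_j=(\tau_{j-1},\min\{\tau_j+m,\tau_N\}]$, where their common value is $(a_{j-1}^-,a_j^+)$. Together they determine $a_{j-1}^+$ and $a_j^-$. By (16), the $\mu\otimes\mu$ mass of the pairs $(\boldsymbol r,\boldsymbol r')$ that produce a given $j$th step is therefore at most

$$\mu(a_{j-1}^+)\mu(a_j^-)\le e^{cb}\,\frac{\mu(\boldsymbol h_{j-1})\mu(\boldsymbol h_j)}{\mu(a_{j-1}^-,a_j^+)}.$$

Apply the Cauchy–Schwarz inequality along the path, and then the hypothesis on local laws:

$$\begin{aligned}\operatorname{Var}\varphi&\le Ne^{cb}\sum_j\mathbb E\operatorname{Var}(\varphi|\boldsymbol r_{I_j^c})\\&\le Ne^{cb}\Gamma\sum_j\mathbb E\operatorname{Var}(\varphi|\boldsymbol z,\boldsymbol r_{I_j^c})\le N^2e^{cb}\Gamma\,\mathbb E\operatorname{Var}(\varphi|\boldsymbol z).\end{aligned}$$

By (G1), $\ln\mu_*^{-1}\le cNLM^2$. Applying the last display to $\sqrt\varphi$ and using (E1) gives

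$$\delta(\mu)^{-1}\le cN^3LM^2e^{cb}\Gamma.\tag{17}$$

*Step 3: Choosing a separator.* Let $N\ge N_0=(2e^bLM)^{c_2}$ and $\ell=\lfloor N^{1/4}\rfloor$. Choose the model constant $c_2$ so large that $\ell$ exceeds any fixed constant needed below, and that $L$, $M$, and the factor $\gamma=e^{cb}$ below are at most $\sqrt\ell$. Note that $N\le16\ell^4$.

Group the cells into *slabs* of $\ell$ cells each, the last slab possibly shorter. Fix a reference sequence of modes, and build $\boldsymbol r$ from it one slab at a time, from left to right. In the increment of $\Psi$ at slab $j$, reset all slabs before slab $j-1$ to their reference values. By (G2), the total error is at most $cNLM^2\lambda^{2\ell}\le1/\ell$.

The modified increments involve only adjacent slabs. Hence $\mu(\boldsymbol r)$ is within a factor $1+O(1/\ell)$ of a law $\hat\mu$ under which the slabs form a Markov chain. By (16), each two-step kernel of this chain is within a factor $\gamma=e^{cb}$ of the marginal law of its target slab.

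Choose $\ell$ slabs in the middle half of the cells, spaced $2\ell$ slabs apart. They fit because there are at least $\ell^3$ slabs. Call their mode words $\sigma_1,\dots,\sigma_\ell$.

Under $\hat\mu$, each double step contracts total variation by $1-1/\gamma$. Use this for $\ell-1$ double steps, and the upper bound $\gamma$ for the last. The density of $\sigma_{j+1}$ given $\sigma_j$, relative to its marginal, then differs from one by at most $\gamma(1-1/\gamma)^{\ell-1}\le\ell^{-2}$. Thus the joint law of the $\sigma_j$ under $\mu$ is within a factor $1+O(1/\ell)$ of a product law.

Fix $\varphi\ge0$ and let $\bar\varphi=\mathbb E_\mu(\varphi|\sigma_1,\dots,\sigma_\ell)$. Under a product law, $\sum_j\operatorname{Ent}\mathbb E(\bar\varphi|\sigma_j)\le\operatorname{Ent}\bar\varphi$. So some $j$ satisfies $\mathbb E\operatorname{Ent}(\bar\varphi|\sigma_j)\ge(1-1/\ell)\operatorname{Ent}\bar\varphi$ under that law. Transfer this to $\mu$ by (E2), and add $\mathbb E\operatorname{Ent}(\varphi|\sigma_1,\dots,\sigma_\ell)$ to both sides. With $\sigma=\sigma_j$, we obtain

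$$\mathbb E\operatorname{Ent}(\varphi|\sigma)\ge(1-c/\ell)\operatorname{Ent}\varphi.\tag{18}$$

*Step 4: Splitting the block.* Let $t_*$ be the midpoint of the chosen slab, and let $\zeta=z_{t_*}$. Given $\boldsymbol r$, the variable $\zeta$ is Gaussian, with mean at most $cM$ in norm and covariance between $c^{-1}I$ and $cI$. By (G3), these parameters vary by at most $cM\lambda^\ell$ among sequences $\boldsymbol r$ with the same $\sigma$.

On the ball $|\zeta|\le NM$, the corresponding densities therefore agree within a factor $1+O(1/\ell)$. Each gives the ball probability at least $1-c/N^2$. Given $\sigma$, the law of $(\boldsymbol r,\zeta)$ restricted to this ball thus dominates $1-c/\ell$ times a product law with first factor $\mu(\boldsymbol r|\sigma)$. By (E2),

$$\mathbb E\big[\operatorname{Ent}(\varphi|\sigma,\zeta)\,\mathbf 1_{|\zeta|\le NM}\big]\ge(1-c/\ell)\,\mathbb E\operatorname{Ent}(\varphi|\sigma).\tag{19}$$

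By (4), the variables on the two sides of $t_*$ are independent given $(\sigma,\zeta)$. On each side, the free modes occupy $N'\le3N/4$ cells. If $|\zeta|\le NM$, the load on each side is at most

$$\frac1N+\lambda^{\ell/2-1}NM\le\frac4{3N}\le\frac1{N'}.$$

Each side is therefore a block.

Let $\delta'$ be the infimum of $\delta(\cdot)$ over blocks with at most $3N/4$ cells. By (E3), (19), and (18),

$$\mathbb E\operatorname{Ent}(\varphi|\boldsymbol z)\ge\mathbb E\operatorname{Ent}(\varphi|\sigma,\boldsymbol z)\ge\delta'(1-cN^{-1/4})\operatorname{Ent}\varphi.$$

Iterate until fewer than $N_0$ cells remain. The sizes decrease geometrically, so the product of the loss factors is at least $1-cN_0^{-1/4}\ge1/2$. Applying (17) to the remaining blocks proves the lemma. ∎

### C. Proof of Lemma 3.3

Throughout, $c$ and the constants in $O(\cdot)$ are independent of $n$, and $T$ is large in terms of $n$. Let $\Lambda=(\tau,\tau']$, and let $I=(\tau,\tau'']$ with $\tau''\in\{\tau',\tau'+m\}$. Write $\boldsymbol z_I=(z_\tau,\dots,z_{\tau''})$.

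On $\mathcal G$ we have $|\xi_l|\le2\sqrt\beta$. By (11), $g_t\le c+c\sum_l(1+|t-l|)\lambda^{|t-l|}|\xi_l|$. Consequently,

$$g_t\le c\sqrt\beta\ \text{ for all }t,\qquad g_t\le c\sqrt{\beta/n}\ \text{ for quiet }t.\tag{20}$$

The second bound also holds at $\tau''$, because $g_{\tau''}\le\lambda^{-m}g_{\tau'}$.

*Step 1: Reduction to finitely many variables.* Let $\mu$ be a local law on $I$. Integrate out the states outside $[\tau,\tau'']$. On the mode words compatible with the conditioning and the prior,

$$\mu(\boldsymbol r_I,\boldsymbol z_I)=Z^{-1}e^{-E^\mu+O(n^2)},\qquad E^\mu=q(z_\tau,z_{\tau''})+\tfrac12\sum_{t\in I}|d_t(r_t)+\mathcal L_{r_t}(z_{t-1},z_t)|^2.\tag{21}$$

Here $q$ is the minimum of the remaining energy terms over the integrated variables, shifted so that $q(0)=0$. It is a convex quadratic function with bounded Hessian.

The gradient of $q$ at zero is that of the energy terms at times $\tau$ and $\tau''+1$, evaluated at the minimizer. This minimizer is the conditional mean when $\boldsymbol z_I$ is also pinned to zero. So (14) and (20) give $|\nabla q(0)|\le c\sqrt{\beta/n}$. The Hessian of $E^\mu$ is a Schur complement of a principal submatrix of $J(\boldsymbol r)$, so it satisfies (10).

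*Step 2: A common reference energy.* Let $\tilde d=\Theta\eta$ be the residual offsets of the burst. Let $d^*$ be $\tilde d$ restricted to $(\tau+2n,\tau'-2n]$ and extended by zero. We claim that

$$\|d^*\|\le c\sqrt\beta,\qquad\|\tilde d-d^*\|+\|d\,\mathbf 1_I-d^*\|\le c\sqrt{\beta/n}.\tag{22}$$

The first bound follows from (11) and $\|\eta\|\le c\sqrt\beta$. For the second, (11) leaves four contributions.

- The response to $\eta$ after time $\tau'-2n$ has norm at most $c\lambda^n\sqrt\beta$.
- The response to $\xi\mathbf 1_I-\eta$ has norm at most $c\sqrt{\beta/n}$, because the burst fits and $\tau'$ is quiet.
- The response on $I$ to the noise at times $\le\tau$ has norm at most $c\sum_{l\le\tau}\lambda^{\tau-l}|\xi_l|\le c\sqrt{\beta/n}$.
- The term $\bar d\,\mathbf 1_I$ has norm at most $cn$.

This proves (22).

Put $\Lambda^*=(\tau+n,\tau'-n]$. For an allowed word $a$ on $\Lambda^*$, and for $\boldsymbol z$ supported in $(\tau+n,\tau'-n)$, define

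$$E^*(a,\boldsymbol z)=\tfrac12\sum_{t\in\Lambda^*}|d_t^*(a_t)+\mathcal L_{a_t}(z_{t-1},z_t)|^2.$$

Define $U^*,W^*,\Phi^*,H^*$ from $E^*$, and $U^\mu,W^\mu,\Phi^\mu,H^\mu$ from $E^\mu$, as in (6).

Let $\hat E$ be either $E^\mu$ or the energy of the burst. In the latter case, $\boldsymbol z$ is measured from the burst's own state sequence. By (10) and (22), both $\hat E$ and $E^*$ are at most $c\beta$ at zero, and at least $c^{-1}\|\boldsymbol z\|^2-c\beta$ everywhere. All infima over $\boldsymbol z$ in (6) may therefore be restricted to a ball $\|\boldsymbol z\|\le c_3\sqrt\beta$.

We also have $Z^{-1}\le e^{c\beta}$ and $W^*\le c\beta$. We may thus choose the model constant $c_3$ so large that, in addition,

$$\mu(\|\boldsymbol z_I\|>c_3\sqrt\beta)\le e^{-\max W^*}.\tag{23}$$

On the ball, replace the offsets in $\hat E$ by $d^*$ and delete the linear part of $q$, if present. By (22) and the Cauchy–Schwarz inequality, this changes $\hat E$ by $O(\beta/\sqrt n)$. Hence, for $\boldsymbol z$ in the ball and supported in $(\tau+n,\tau'-n)$,

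$$\hat E(\boldsymbol r,\boldsymbol z)=E^*(\boldsymbol r_{\Lambda^*},\boldsymbol z)+O(\beta/\sqrt n).\tag{24}$$

For general $\boldsymbol z$ in the ball, there are $t_-\in(\tau+n,\tau+2n]$ and $t_+\in(\tau'-2n,\tau'-n]$ with $|z_{t_\pm}|\le c_3\sqrt{\beta/n}$. Take the first such times. Let $\boldsymbol z^*$ equal $\boldsymbol z$ on $(t_-,t_+)$ and zero elsewhere.

With offsets $d^*$, passing from $\boldsymbol z$ to $\boldsymbol z^*$ changes the terms at $t_-+1$ and $t_+$ by $O(\beta/\sqrt n)$. The terms between them are unchanged. All other terms, including the quadratic part of $q$, are nonnegative and become zero. Therefore

$$\hat E(\boldsymbol r,\boldsymbol z)\ge E^*(\boldsymbol r_{\Lambda^*},\boldsymbol z^*)-c\beta/\sqrt n,\tag{25}$$

where $\boldsymbol z^*$ depends on $\boldsymbol z$ alone.

By (24) and (25), the functions $U$ and $W$ of $\hat E$ agree, up to $O(\beta/\sqrt n)$, with $U^*$ and $W^*$ at the restricted words. Since $n>m$, every allowed word on $\Lambda^*$ has an extension in the domain of $\hat E$. Paths can thus be both restricted and lifted, with prescribed endpoints. It follows that

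$$H=H^*+O(\beta/\sqrt n),\qquad H^\mu=H^*+O(\beta/\sqrt n).\tag{26}$$

*Step 3: Proof of a).* For any law $\nu$ on a set of $N_1$ points,

$$\operatorname{Var}_\nu\varphi\le\tfrac12\sum_{a,a'}\min\{\nu(a),\nu(a')\}\,(\varphi(a)-\varphi(a'))^2\le2N_1\operatorname{Var}_\nu\varphi.\tag{27}$$

The first inequality uses $\nu(a)\nu(a')\le\min\{\nu(a),\nu(a')\}$. The second follows by centering $\varphi$ and using $(\varphi(a)-\varphi(a'))^2\le2\varphi(a)^2+2\varphi(a')^2$.

In this step, $\boldsymbol r$ and $\boldsymbol r'$ denote compatible words on $I$. Define their overlap by

$$\Omega(\boldsymbol r,\boldsymbol r')=\int\min\{\mu(\boldsymbol r,\boldsymbol z_I),\mu(\boldsymbol r',\boldsymbol z_I)\}\,d\boldsymbol z_I.$$

For fixed $n$, the number of words and the dimension of $\boldsymbol z_I$ are bounded. Gaussian integration in (21) gives

$$\mu(\boldsymbol r)=Z^{-1}e^{-U^\mu(\boldsymbol r)+o(\beta)}.\tag{28}$$

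The energies are $c\sqrt\beta$-Lipschitz on the unit ball around a minimizer for $W^\mu(\boldsymbol r,\boldsymbol r')$. Integrating over that ball gives $\Omega(\boldsymbol r,\boldsymbol r')\ge Z^{-1}e^{-W^\mu(\boldsymbol r,\boldsymbol r')-o(\beta)}$. These errors are uniform over the intervals and local laws considered.

Join each pair $\boldsymbol r\ne\boldsymbol r'$ by a self-avoiding path attaining $\Phi^\mu(\boldsymbol r,\boldsymbol r')$. Every step of this path has overlap at least $\min\{\mu(\boldsymbol r),\mu(\boldsymbol r')\}e^{-H^\mu-o(\beta)}$. The Cauchy–Schwarz inequality and (27) then give

$$\operatorname{Var}\varphi\le e^{H^\mu+o(\beta)}\sum_{\boldsymbol r,\boldsymbol r'}\Omega(\boldsymbol r,\boldsymbol r')(\varphi(\boldsymbol r)-\varphi(\boldsymbol r'))^2\le e^{H^\mu+o(\beta)}\,\mathbb E\operatorname{Var}(\varphi|\boldsymbol z_I).$$

Under $\mu$, the law of $\boldsymbol r_I$ given $\boldsymbol z$ depends only on $\boldsymbol z_I$. Part a) now follows from (26).

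*Step 4: Proof of b).* If $H^*=0$, the claim follows from (26) and $\rho_T\ge0$. Otherwise, choose words $a_0,a_1$ attaining $H^*$. They are distinct, because $\Phi^*(a,a)=U^*(a)$.

Let $\mathcal A$ consist of $a_0$ and all words reachable from it by steps with $W^*<\Phi^*(a_0,a_1)$. Then $a_1\notin\mathcal A$, and $W^*\ge\Phi^*(a_0,a_1)$ between $\mathcal A$ and its complement. Put $\varphi=\mathbf 1\{\boldsymbol r_{\Lambda^*}\in\mathcal A\}$ and $U_0^*=\min U^*$.

Take $I=\Lambda$. The posterior $\pi$ is a mixture of local laws on $\Lambda$ without pins. By (28) and Step 2, each has $Z^{-1}=\exp(U_0^*+O(\beta/\sqrt n))$, and each gives the word $a$ probability $\exp(U_0^*-U^*(a)+O(\beta/\sqrt n))$. Hence

$$\operatorname{Var}_\pi\varphi\ge\tfrac12\min\{\pi(a_0),\pi(a_1)\}\ge\exp\big(U_0^*-\max\{U^*(a_0),U^*(a_1)\}-c\beta/\sqrt n\big).$$

On the ball, (21) and (25) give the following bound for each of these local laws, and hence for their mixture:

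$$\pi(a,\boldsymbol z_I)\le\exp\big(U_0^*-E^*(a,\boldsymbol z^*)+c\beta/\sqrt n\big).$$

The ball has volume $e^{o(\beta)}$, and (23) controls its complement. By (27),

$$\begin{aligned}\mathbb E_\pi\operatorname{Var}(\varphi|\boldsymbol z)\le\mathbb E_\pi\operatorname{Var}(\varphi|\boldsymbol z_I)&\le\sum_{a\in\mathcal A,\,a'\notin\mathcal A}\int\min\{\pi(a,\boldsymbol z_I),\pi(a',\boldsymbol z_I)\}\,d\boldsymbol z_I\\&\le\exp\big(U_0^*-\Phi^*(a_0,a_1)+c\beta/\sqrt n\big).\end{aligned}$$

Divide by the variance, and use (5) and (26). ∎

### D. Proof of Theorem 3.1

*Finiteness.* Evaluate (6) at the burst's own state sequence. By (11), $W\le\frac12\|\Theta\eta\|^2\le c\|\eta\|^2$. Since $U\ge0$, we get $0\le\alpha<\infty$.

*The event $\mathcal G$.* Fix $n>m$. A chi-square variable with a fixed number of degrees of freedom exceeds $2(1+1/n)\beta$ with probability $T^{-1-1/n+o(1)}$. The times $0$ and $T$ are quiet with probability tending to one. A union bound gives $\Pr(\mathcal G)\to1$.

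*Upper bound.* Work on $\mathcal G$. Any $7n^2$ consecutive times contain $n$ disjoint windows of length $6n+1$, on which $\sum|\xi_t|^2$ totals at most $4\beta$. One of these windows has a quiet center.

Choose a quiet time in each interval $(7n^2(2j-1),14n^2j]$ with $j\ge1$ and $7n^2(2j+1)\le T$. Together with $0$ and $T$, these times cut $(0,T]$ into regular cells, with lengths between $7n^2$ and $28n^2$.

For such a cell $(\tau,\tau']$, let $\eta$ be $\xi$ restricted to $(\tau+3n,\tau'-3n]$, and extend $\boldsymbol r^\circ$ to an allowed sequence on $\mathbb Z$. This burst fits the cell. By (7), its barrier is at most $\frac\alpha2\|\eta\|^2\le\alpha(1+1/n)\beta$.

By Lemma 3.3 a) and (20), Lemma 3.2 applies with

$$L=28n^2,\qquad b=c\beta/n,\qquad M=c\sqrt\beta,\qquad\Gamma=T^{\alpha+c/\sqrt n}.$$

It gives $\delta\ge T^{-\alpha-c/\sqrt n}$ for large $T$.

After one iteration, the modes lie in the support of $\pi$. By (G1), their relative entropy is then at most $cTM^2$. The pair $(\boldsymbol r^{(k)},\boldsymbol x^{(k)})$ is obtained from $\boldsymbol r^{(k-1)}$ by a kernel that maps $\pi(\boldsymbol r)$ to $\pi(\boldsymbol r,\boldsymbol x)$. Pinsker's inequality therefore gives

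$$\Delta_k\le cM\sqrt T\,e^{-(k-2)\delta/2}\qquad(k\ge2).$$

Taking $n$ large in terms of $\varepsilon$ proves (9). The upper bound on $k_T$ in (8) follows at once. So does the upper bound on the relaxation time, because $\rho_T^k\le\Delta_k$ for all $k$.

*Lower bound.* Both ratios in (8) are nonnegative, so we may assume $\alpha>0$. Let $0<\varepsilon<\min\{1,\alpha\}$. Choose a burst with $\frac12\|\eta\|^2=1$ and barrier at least $\alpha-\varepsilon$. Take $n>m$ so large that its noise is supported in $(-n,n)$. Rescale the noise so that $\frac12\|\eta\|^2=(1-\varepsilon)\beta$. The barrier is now at least $(1-\varepsilon)(\alpha-\varepsilon)\beta$.

Call a window $[t_0-7n,t_0+7n]$ *successful* if, on that window, $\boldsymbol r^\circ$ equals the modes of the burst shifted to $t_0$, and $\xi$ is within $\ell^2$ distance one of the shifted noise $\eta$.

Place at least $T/(20n)$ such windows in $(m+1,T]$, separated by gaps of $m$ times. Given the earlier windows, the required modes have probability bounded below in terms of $n$. The required noise is independent of them and has probability at least

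$$\mathrm{const}(n)\,e^{-(\|\eta\|+1)^2/2}=T^{-1+\varepsilon-o(1)}.$$

So some window is successful with probability tending to one.

In a successful window, the interval $(t_0-4n,t_0+4n]$ is regular for large $T$, and the shifted burst fits it. On $\mathcal G$, Lemma 3.3 b) gives

$$\frac{-\ln(1-\rho_T)}{\ln T}\ge(1-\varepsilon)(\alpha-\varepsilon)-\frac c{\sqrt n}.$$

Finally, $1-k_T(1-\rho_T)\le\rho_T^{k_T}\le1/2$, so $k_T\ge1/(2(1-\rho_T))$. Taking $\varepsilon$ small and then $n$ large proves both lower bounds in (8). ∎
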